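\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb{P}^n_{++}}

\begin{document}

\title{Riemannian Proximal Point Methods for the Log-Determinant Problem:\\
Convergence at Infinity and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the nonconvex problem of minimizing $\mu\log\det(X+\Sigma_2)-\log\det(X+\Sigma_1)$, with $\mu>1$, over a matrix interval. Amaral, Bortoloti, Lopes and Silva propose it as an application of their two proximal point methods on Hadamard manifolds. Unless $\Sigma_2\succ\mu\Sigma_1$, its solution is singular. It then lies at infinity in the manifold of positive definite matrices, where their convergence theorems give no information. We prove that both methods nevertheless converge to the global minimizer from every feasible starting point. The optimality gap is $\mathcal O(k^{-\beta})$ with $\beta=\min\{1,\,2-2/\mu,\,2\lambda(1-e^{-1/\lambda})\}$, where $\lambda$ is the limiting proximal parameter, and this exponent is sharp already for $2\times2$ matrices. We also show that the problem is NP-hard for each rational $\mu\in(0,1)$, and that the Euclidean difference-of-convex algorithm has the global linear rate $1/\mu$, whatever the dimension and the data.
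\end{abstract}

\bigskip\noindent\textbf{MSC 2020: }90C26; 90C30; 90C60; 94A15

\section{Introduction}

We study the behavior of Riemannian proximal point methods on the log-determinant problem
\begin{equation}\label{prob}
\min_{X\in\Omega}\big\{f(X):=\mu\log\det(X+\Sigma_2)-\log\det(X+\Sigma_1)\big\},\qquad \Omega:=\{X:0\preceq X\preceq C\},
\end{equation}
where $\Sigma_1,\Sigma_2$ are positive definite and $\mu>0$. For $\mu>1$, this nonconvex problem describes the capacity region of the two-user Gaussian vector broadcast channel \cite{LV,WSS}. For $\mu=1$, it gives the secrecy capacity of the Gaussian wiretap channel and has a closed-form solution \cite{BLPS}.

We first recall what is known in the Euclidean setting. For $\mu>1$, the channel enhancement argument of \cite{LV,WSS} links the first-order conditions of \eqref{prob} to global optimality, and Lau, Nair and Yao \cite{LNY} proved uniqueness of the local minimizer by information-theoretic means. Yao and Jiang \cite{YJ} obtained global linear convergence of the Difference of Convex Algorithm (DCA) from conditions of Polyak--\L ojasiewicz type. Algorithms of Arimoto--Blahut type are developed in \cite{Jiao}.

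In the Riemannian setting, Amaral, Bortoloti, Lopes and Silva \cite{ABLS}, extending \cite{AnNam,SO}, introduced two methods, R-PPM and Adap-RPPM, for minimizing $g_1+g_2-h$ on a Hadamard manifold. Here $g_1$ is lower semicontinuous, $g_2$ has a Lipschitz gradient and $h$ is convex. They show that a step of length at most $\epsilon$ occurs within $\mathcal O(\epsilon^{-2})$ iterations, and that cluster points of R-PPM are critical. Their practical example is \eqref{prob}, with $g_1$ the indicator function of $\Omega$, $g_2=\mu\log\det(\cdot+\Sigma_2)$ and $h=\log\det(\cdot+\Sigma_1)$. This $h$ is concave in the flat metric, but the splitting has the required properties on the manifold $\PP$ of positive definite matrices with the affine-invariant metric. On that manifold each iteration is explicit.

Do the two methods solve this example? Unless $\Sigma_2\succ\mu\Sigma_1$, there is no critical point in $\PP$ at all (Proposition~\ref{prop:basic}). The solution is then singular, at infinite Riemannian distance from every iterate. Results on cluster points, or results that assume compact sublevel or feasible sets, such as those of \cite{ABLS,BJJP,FGGL,MRCP}, do not settle the question. Optimization at infinity has been analyzed under convexity assumptions, both for gradient descent on Hadamard manifolds \cite{HS} and for barrier geometries \cite{ABB,DMT}. In particular, De Marchi, Malitsky and Taylor \cite{DMT} obtain a tight $\mathcal O(\log k/k)$ rate for convex mirror descent with logarithmic barriers. Problem \eqref{prob} is not covered by these works.

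We answer the question affirmatively and determine the rate. For every $\mu\ge1$, both methods reach the optimal value in the limit, from any feasible starting point. For $\mu>1$, the optimality gap is $\mathcal O(k^{-\beta})$, where
\begin{equation}\label{beta}
\beta:=\min\Big\{1,\ 2-\frac2\mu,\ 2\lambda\big(1-e^{-1/\lambda}\big)\Big\}
\end{equation}
and $\lambda$ is the limit of the proximal parameters. We assume neither strict complementarity nor any relation between $\Sigma_1$ and $\Sigma_2$, and the exponent is sharp for every pair $(\mu,\lambda)$. For R-PPM the third term is inactive, so the rate changes regime at $\mu=2$. For Adap-RPPM, the third term shows that long steps can pass the acceptance test forever and yet slow down convergence severely.

Two further results place this rate in context. For rational $\mu\in(0,1)$, Problem \eqref{prob} is NP-hard, so the exponent vanishes exactly where the problem becomes intractable. For $\mu>1$, we sharpen the linear convergence of DCA \cite{YJ} to an explicit contraction with the best possible factor $1/\mu$. We know of no earlier rate for \eqref{prob} that is independent of the data.

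Section~\ref{sec:pre} fixes the notation and verifies the properties of the splitting. Section~\ref{sec:global} describes the methods and proves their global convergence, and Section~\ref{sec:rate} derives the rate. Section~\ref{sec:hard} treats weights smaller than one. Section~\ref{sec:ex} contains the worst-case example and the comparison with DCA. We close with some comments in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

The space $\mathbb S^n$ of real symmetric matrices carries the inner product $\ip UV=\tr(UV)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. If $U,V\succeq0$, then $\ip UV\ge0$, with equality only if $UV=0$. Consequently, for $\Delta\in\mathbb S^n$, the quantity $\tr(U\Delta V\Delta)$ is nonnegative and monotone in $U,V\succeq0$. The letters $c$ and $K$ denote positive constants which may change from line to line. They may depend on the data and on the run of the method, but not on the iteration index.

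With the metric $\tr(X^{-1}UX^{-1}V)$, the set $\PP$ is a Hadamard manifold, on which
\[
\exp_X(V)=X^{1/2}e^{X^{-1/2}VX^{-1/2}}X^{1/2},\qquad d(X,Y)=\|\log(X^{1/2}Y^{-1}X^{1/2})\|,
\]
and $\grad f(X)=X\nabla f(X)X$, where $\nabla$ is the Euclidean gradient. Moreover,
\begin{equation}\label{emi}
d(X,Y)\ge\|\log X-\log Y\|;
\end{equation}
see \cite[Chapter~6]{Bhatia}. If $C\succ0$, the isometry $X\mapsto C^{-1/2}XC^{-1/2}$ reduces \eqref{prob} to the case $C=I$. A singular $C$ is first removed by restricting to its range \cite[Proposition~1]{Jiao}. We therefore take $C=I$, and set
\[
A(X):=(X+\Sigma_1)^{-1},\qquad B(X):=\mu(X+\Sigma_2)^{-1},\qquad\text{so that}\qquad \nabla f=B-A.
\]

For $X\in\Omega$ and $G,M\in\mathbb S^n$, we will use the system
\begin{equation}\label{weak}
\nabla f(X)=G-M,\qquad GX=0,\qquad MX=M,\qquad M\succeq0.
\end{equation}
We call $X$ a \emph{KKT point} if \eqref{weak} has a solution with $G\succeq0$. This holds exactly when $X$ minimizes $\ip{\nabla f(X)}{\cdot}$ over $\Omega$, and then $G$ and $M$ are the positive and negative parts of $\nabla f(X)$. The critical points in the sense of \cite{ABLS} are the positive definite KKT points.

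We fix a global minimizer $X_*$ of \eqref{prob} and write $f_*,A_*,B_*$ for the values of $f,A,B$ there. Since $X_*$ is a KKT point,
\begin{equation}\label{kkt}
B_*-A_*=P-Q,\qquad PX_*=0,\qquad QX_*=Q,\qquad P,Q\succeq0.
\end{equation}

\begin{proposition}\label{prop:basic}
The splitting of \eqref{prob} has the following properties on $\PP$.
\begin{enumerate}
\item[(a)] The function $h$ is convex, and $\grad g_2$ is Lipschitz with constant $L:=\mu/2$.
\item[(b)] The point of $\Omega\cap\PP$ nearest to $Z\in\PP$ is the matrix $\min\{Z,I\}$, obtained by replacing the eigenvalues of $Z$ larger than $1$ by $1$.
\item[(c)] If $\mu>1$ and there is a positive definite KKT point, then $\Sigma_2\succ\mu\Sigma_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\Sigma\succ0$, the matrix $T=X^{1/2}(X+\Sigma)^{-1}X^{1/2}$ has eigenvalues $t_i\in(0,1)$. The geodesic $X^{1/2}e^{sH}X^{1/2}$ has speed $\|H\|$. In an eigenbasis of $T$, the second derivative of $\log\det(\cdot+\Sigma)$ along it at $s=0$ is
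\[
\tr(TH^2)-\tr(THTH)=\frac12\sum_{i,j}\big(t_i(1-t_j)+t_j(1-t_i)\big)H_{ij}^2\in\Big[0,\frac12\|H\|^2\Big].
\]

(b) If $0\prec Y\preceq I$, then $\log Y\preceq0$. The negative semidefinite matrix nearest to $\log Z$ is $\log\min\{Z,I\}$. Now use \eqref{emi}, which is an equality for commuting matrices.

(c) If $X\succ0$ satisfies \eqref{weak}, then $G=0$ and $B(X)\preceq A(X)$. Taking inverses gives $\Sigma_2-\mu\Sigma_1\succeq(\mu-1)X\succ0$.
\end{proof}

\section{Global Convergence of R-PPM and Adap-RPPM}\label{sec:global}

By Proposition~\ref{prop:basic}, the methods of \cite{ABLS} take the following form for Problem \eqref{prob}.

\vspace{0.4cm}
\hrule
\vspace{0.2cm}
\noindent{\bf Algorithms R-PPM and Adap-RPPM}
\vspace{0.1cm}
\hrule
\begin{itemize}
\item[] {\bf Step 0.} Choose $0\prec X_0\preceq I$ and set $k:=0$. For R-PPM, choose a bounded nondecreasing sequence $\{\lambda_k\}$ with $\lambda_0>L$. For Adap-RPPM, choose any $\lambda_0>0$.
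\item[] {\bf Step 1.} With $\tau_k:=1/\lambda_k$, compute
\[
Z_k:=\exp_{X_k}\big(-\tau_k\grad f(X_k)\big),\qquad X_{k+1}:=\min\{Z_k,I\},\qquad d_k:=d(X_k,X_{k+1}).
\]
\item[] {\bf Step 2} (Adap-RPPM only). If $f(X_k)-f(X_{k+1})<\lambda_kd_k^2/4$, double $\lambda_k$ and repeat Step~1. Otherwise, set $\lambda_{k+1}:=\lambda_k$.
\item[] {\bf Step 3.} Increase $k$ by one and go to Step~1.
\end{itemize}
\hrule
\vspace{0.4cm}

We have left out the stopping tests in order to study the whole sequence. By \cite[Proposition~3.2 and the proof of Lemma~4.1]{ABLS}, every execution of Step~1 gives $f(X_k)-f(X_{k+1})\ge(\lambda_k-L)d_k^2/2$. Hence no doubling occurs once $\lambda_k\ge2L$, and the accepted steps of both methods satisfy
\begin{equation}\label{descent}
\lambda_k\uparrow\lambda<\infty,\qquad f(X_k)-f(X_{k+1})\ge c\,d_k^2 .
\end{equation}
We put $\tau:=1/\lambda$. Limits of matrices are always taken in $\mathbb S^n$.

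The iteration cannot detect the sign of $G$ in \eqref{weak} through its fixed points on the boundary: for instance, $X=0$ solves \eqref{weak} for all data. Our first lemma provides a single positive semidefinite matrix which exposes all nonoptimal solutions of \eqref{weak} at once. Define
\[
W(X):=X-XA(X)X=X^{1/2}\big(I-X^{1/2}A(X)X^{1/2}\big)X^{1/2}.
\]
The middle factor is positive definite, so $W(X)\succeq0$ and $W(X)$ has the same range as $X$. The matrix $E_*$ in the proof is the one used for channel enhancement in \cite{LV,WSS}.

\begin{lemma}\label{lem:key}
Let $\mu\ge1$, let $(X,G,M)$ satisfy \eqref{weak}, and put $\Delta:=X_*-X$. Then
\begin{equation}\label{key}
\ip G{W(X_*)}\le-\ip P{W(X)}-\ip Q{I-X}-\Big(1-\frac1\mu\Big)\tr\big(B(X)\Delta B_*\Delta\big).
\end{equation}
In particular, $\ip G{W(X_*)}<0$ whenever $f(X)>f_*$. If $\mu>1$, then $X_*$ is the only KKT point.
\end{lemma}

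\begin{proof}
Write $A=A(X)$ and $B=B(X)$, so that $A-A_*=A\Delta A_*$ and $B-B_*=\mu^{-1}B\Delta B_*$. Set
\[
E:=A+G=B+M,\quad E_*:=A_*+P=B_*+Q,\quad \Theta:=\ip{E-E_*}\Delta-\tr(E\Delta E_*\Delta).
\]
We expand $\Theta$ in two ways. Since $G\Delta=GX_*$, $P\Delta=-PX$ and $G\Delta P=0$, the first expressions for $E$ and $E_*$ give
\[
\Theta=\ip{G-P}\Delta-\tr(G\Delta A_*\Delta)-\tr(A\Delta P\Delta)=\ip G{W(X_*)}+\ip P{W(X)}.
\]
Since $E\succeq B\succ0$ and $E_*\succeq B_*\succ0$, the second expressions give
\[
\Theta\le\mu^{-1}\tr(B\Delta B_*\Delta)+\ip M\Delta-\ip Q\Delta-\tr(B\Delta B_*\Delta).
\]
Here $\ip M\Delta=\ip M{X_*-I}\le0$ and $\ip Q\Delta=\ip Q{I-X}$. This proves \eqref{key}.

Suppose that $\ip G{W(X_*)}\ge0$, as happens at a KKT point. Then all three terms on the right of \eqref{key} vanish. If $\mu>1$, this forces $\Delta=0$. If $\mu=1$, we get $PX=0$ and $Q(I-X)=0$, so $(B_*-A_*)\Delta=0$. In that case
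$f(X)-f_*=\log\det(I-B_*\Delta)-\log\det(I-A_*\Delta)=0$.
\end{proof}

The uniqueness statement is known; see \cite{LNY,YJ}. What we need is \eqref{key} for indefinite $G$, which we apply to cluster points of
\[
G_k:=\big(X_{k+1}^{-1}-X_k^{-1}\big)/\tau_k .
\]
For $X\in\Omega$, $s>0$ and $D=\nabla f(X)$, let
\begin{equation}\label{Phi}
\Phi_s(X):=\sum_{j\ge1}\frac{s^{j-1}}{j!}(DX)^{j-1}D,\qquad\text{so that}\qquad I+s\,\Phi_s(X)X=e^{sDX}.
\end{equation}
This symmetric matrix is analytic in $(s,X)$ for $X$ in a neighborhood of $\Omega$. If \eqref{weak} holds, then $DX=-M$ and $MG=MXG=0$. Thus $(DX)^{j-1}D=(-M)^j$ for $j\ge2$, and
\begin{equation}\label{Phiweak}
\Phi_s(X)=G-s^{-1}\big(I-e^{-sM}\big).
\end{equation}

\begin{lemma}\label{lem:G}
For either method, with $N_k:=(X_{k+1}^{-1}-Z_k^{-1})/\tau_k$, we have:
\begin{enumerate}
\item[(a)] $G_k=\Phi_{\tau_k}(X_k)+N_k$, $0\preceq\tau_kN_k\prec I$ and $N_kX_{k+1}=N_k$. In particular, $\{G_k\}$ is bounded and $X_k^{-1}\preceq K(k+1)I$.
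\item[(b)] $\|X_{k+1}-X_k\|\le Kd_k\to0$ and $\sum_{j<k}\|G_jX_j\|^2=o(k)$.
\item[(c)] If $(X,G)$ is a cluster point of $\{(X_k,G_k)\}$ and $GX=0$, then \eqref{weak} holds for some $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expanding the exponential gives $Z_k^{-1}=X_k^{-1}+\tau_k\Phi_{\tau_k}(X_k)$. By Step~1, $\tau_kN_k$ is the positive part of $I-Z_k^{-1}$, and $X_{k+1}$ is the identity on its range.

(b) By \eqref{descent}, $\sum_kd_k^2<\infty$. We have $X_{k+1}-X_k=X_k^{1/2}(e^H-I)X_k^{1/2}$ with $\|H\|=d_k$, which gives the first claim. The matrices $\tau_kX_k^{1/2}G_kX_k^{1/2}$ are bounded, so (a) and $X_k\preceq I$ yield
\[
d_k^2=\big\|\log\big(I+\tau_kX_k^{1/2}G_kX_k^{1/2}\big)\big\|^2\ge c\,\|X_k^{1/2}G_kX_k^{1/2}\|^2\ge\frac{c}{k+1}\|G_kX_k\|^2 .
\]
The second claim follows from Kronecker's lemma.

(c) Along a further subsequence, $N_k\to N\succeq0$. By (a) and (b), $NX=N$ and $G=\Phi_\tau(X)+N$. With $D=\nabla f(X)$, \eqref{Phi} gives $e^{\tau DX}=I-\tau N$. The spectrum of $DX$ is that of $X^{1/2}DX^{1/2}$, hence real. Therefore $I-\tau N\succ0$, and $\tau DX$ is its principal logarithm. Put $M:=-\tau^{-1}\log(I-\tau N)$. Then $M\succeq0$, $MX=M$ and $DX=-M$, so $(X,D+M,M)$ satisfies \eqref{weak}. By \eqref{Phiweak}, $\Phi_\tau(X)=D+M-N$, which means that $G=D+M$.
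\end{proof}

We can now show that the methods solve \eqref{prob}.

\begin{theorem}\label{thm:global}
Let $\mu\ge1$, and let $\{X_k\}$ be generated by R-PPM or Adap-RPPM. Then $f(X_k)\to f_*$. If $\mu>1$, then $X_k\to X_*$.
\end{theorem}

\begin{proof}
Suppose that the nonincreasing sequence $\{f(X_k)\}$ has a limit larger than $f_*$. Let $\mathcal K$ be the compact set of cluster points of $\{(X_k,G_k)\}$, and put $W_*=W(X_*)$. By Lemmas~\ref{lem:key} and~\ref{lem:G}(c), $GX\ne0$ on the compact set $\{(X,G)\in\mathcal K:\ip G{W_*}\ge0\}$. Hence, for $K$ large, the continuous function $\ip G{W_*}-K\|GX\|^2$ is negative on $\mathcal K$. It follows that
\[
\ip{G_j}{W_*}\le-c+K\|G_jX_j\|^2\qquad\text{for all large }j.
\]
Multiplying by $\tau_j\in[\tau,\tau_0]$, summing and using Lemma~\ref{lem:G}(b), we get $\ip{X_k^{-1}}{W_*}\le-c\tau k+o(k)$. This contradicts $W_*\succeq0$. For $\mu>1$, the convergence of $\{X_k\}$ follows because $\Omega$ is compact and the minimizer is unique.
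\end{proof}

\section{The Rate of Convergence}\label{sec:rate}

In this section $\mu>1$. The function $\ip{X_*}{X^{-1}}+\log\det X$ is the classical Bregman potential for convex problems in this geometry \cite{ABB}. Here it can grow like a power of $k$, and it needs a correction which accounts for the projection in Step~1. To define the correction, let
\[
\psi(s):=\frac{s}{1-e^{-s}}-1=\frac s2+\frac s2\coth\frac s2-1,\qquad\psi(0):=0 .
\]
This function is nonnegative and convex on $[0,\infty)$, and the third term in \eqref{beta} equals $2/(1+\psi(\tau))$. Let $X_*^\dagger$ be the pseudoinverse of $X_*$, and let $\Pi$ be the orthogonal projector onto $\ker X_*$. With $\Delta:=X_*-X$, set
\[
\Lambda:=\psi(\tau Q),\qquad S:=X_*^\dagger+\Lambda,\qquad\sigma(X):=\tr(P\Delta S\Delta).
\]
We have $\Lambda X_*=\Lambda$ and $Q\Pi=\Lambda\Pi=0$. By \eqref{kkt}, $Q=X_*(A_*-B_*)X_*\preceq X_*A_*X_*\preceq X_*\preceq I$. Together with the convexity of $\psi$, this gives
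\begin{equation}\label{orders}
(I-\Pi)A_*(I-\Pi)\preceq X_*^\dagger,\qquad Q\preceq X_*^\dagger,\qquad 0\preceq\Lambda\preceq\psi(\tau)Q .
\end{equation}

We begin with a description of $f$ near $X_*$. It is here that the exponent $\beta$ arises.

\begin{lemma}\label{lem:local}
Let $m:=\ip PX+\ip Q{I-X}+\|\Delta\|^2$. For all $X\in\Omega$ close enough to $X_*$,
\begin{enumerate}
\item[(a)] $c\,m\le f(X)-f_*\le Km$;
\item[(b)] $\ip{\nabla f(X)}\Delta+\tr(P\Delta\Lambda\Delta)\le(1-\beta)\sigma(X)-c\,(f(X)-f_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[U,V]:=\tr(U\Delta V\Delta)$, a symmetric bilinear form, and set
\[
a:=\ip PX,\qquad b:=\ip Q{I-X},\qquad u:=[P,X_*^\dagger],\qquad w:=[P,Q].
\]
With $H:=[A_*,A_*]-\mu^{-1}[B_*,B_*]$, Taylor's formula and \eqref{kkt} give, as $X\to X_*$,
\begin{equation}\label{taylor}
f(X)-f_*=a+b+\tfrac12H+o(m),\qquad\ip{\nabla f(X)}\Delta=-a-b-H+o(m).
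\end{equation}

By \eqref{orders}, $0\le w\le u$ and $[P,\Lambda]\le\psi(\tau)w$. Since $P\Delta=-PX$,
\[
u=\tr(PXX_*^\dagger X)\le\|X^{1/2}X_*^\dagger X^{1/2}\|_2\,a\le a+o(m).
\]
Also, $\|P^{1/2}X\|\le\sqrt a$ and $\|P^{1/2}X\Pi\|\le\sqrt a\,\|X^{1/2}\Pi\|_2=o(\sqrt m)$. Hence \eqref{orders} gives
\[
[P,A_*]=[P,(I-\Pi)A_*(I-\Pi)]+o(m)\le u+o(m).
\]
Finally, $[P,P]=\|P^{1/2}XP^{1/2}\|^2\le a^2$, and likewise $[Q,Q]\le b^2$. Substituting $B_*=A_*+P-Q$ and using $[A_*,Q]\ge0$, we find $[B_*,B_*]\le[A_*,A_*]+2u-2w+o(m)$. Therefore, for some $c_1>0$,
\begin{equation}\label{H}
H\ge2c_1\|\Delta\|^2-\frac2\mu(u-w)+o(m).
\end{equation}
We have $a-u\ge o(m)$ and $u\le K\|\Delta\|^2$, so $a-u\ge\eta(a-K\|\Delta\|^2)+o(m)$ for any fixed $\eta\in(0,1)$. Taking $\eta$ small shows that, near $X_*$,
\begin{equation}\label{room}
a-u+b+c_1\|\Delta\|^2\ge c\,m .
\end{equation}

Since $(u-w)/\mu\le u$, item (a) follows from \eqref{taylor}--\eqref{room}. For (b), recall that $\sigma(X)=u+[P,\Lambda]$. Then
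\begin{align*}
\ip{\nabla f(X)}\Delta+[P,\Lambda]-(1-\beta)\sigma(X)
&=-(a-u)-b-H-2u+\beta\big(u+[P,\Lambda]\big)+o(m)\\
&\le-c\,m-\Big(2-\frac2\mu-\beta\Big)(u-w)-\big(2-\beta(1+\psi(\tau))\big)w+o(m).
\end{align*}
Both coefficients in parentheses are nonnegative by \eqref{beta}, and (b) follows from (a).
\end{proof}

Next we compare $G_k$ with the gradient of $f$. Put
\[
r_k:=(f(X_k)-f_*)^{1/2},\qquad\delta_k:=(f(X_k)-f(X_{k+1}))^{1/2}\le r_k .
\]
By Theorem~\ref{thm:global}, $r_k\to0$. We may assume that $r_k>0$ for all $k$, since otherwise the sequence is eventually equal to $X_*$. In the next two results we abbreviate
\[
X=X_{k+1},\quad\Delta=X_*-X_{k+1},\quad G=G_k,\quad N=N_k,\quad r=r_k,\quad\delta=\delta_k,
\]
and define $M:=-\tau_k^{-1}\log(I-\tau_kN)$ and $R:=\nabla f(X)+M$. Thus $M\succeq0$ and $MX=M$. For matrices, $U\approx V$ means that $\|U-V\|=o(r)+\mathcal O(\delta)$ as $k\to\infty$. By \eqref{descent} and Lemmas~\ref{lem:G}(b) and~\ref{lem:local}(a),
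\begin{equation}\label{sizes}
X-X_k=\mathcal O(\delta),\qquad\Delta=\mathcal O(r),\qquad\ip P{X_k}=\mathcal O(r^2).
\end{equation}

\begin{lemma}\label{lem:lin}
We have $G=P+\mathcal O(r)$ and $R\approx G+GX\Lambda+\Lambda XG$.
\end{lemma}

\begin{proof}
The identity $\tau_kXGX_k=X_k-X$ shows that $XGX=\mathcal O(\delta)$. By \eqref{Phiweak} and \eqref{sizes},
\[
\Phi_{\tau_k}(X_k)=P-\tau_k^{-1}(I-e^{-\tau_kQ})+\mathcal O(r).
\]
Hence $N=XNX=XGX-X\Phi_{\tau_k}(X_k)X=\tau_k^{-1}(I-e^{-\tau_kQ})+\mathcal O(r)$. It follows that $M=Q+\mathcal O(r)$ and that both $G$ and $R$ equal $P+\mathcal O(r)$. In particular, $GX$ and $RX$ are $\mathcal O(r)$.

We have $Z_k^{-1}X_k=e^{\tau_k\nabla f(X_k)X_k}$ and $Z_k^{-1}X=I-\tau_kN=e^{-\tau_kM}$. Therefore
\[
I+\tau_kGX_k=X^{-1}X_k=e^{\tau_kM}e^{\tau_k\nabla f(X_k)X_k},\qquad\text{where}\quad\nabla f(X_k)X_k=-M+RX+\mathcal O(\delta).
\]
For bounded $T$ and small $Y$, Duhamel's formula reads $e^Te^{-T+Y}=I+\int_0^1e^{sT}Ye^{-sT}ds+\mathcal O(\|Y\|^2)$. Since $\tau_kM\to\tau Q$, we obtain
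\[
GX\approx\mathcal L(RX),\qquad\text{where}\quad\mathcal L(Y):=\int_0^1e^{s\tau Q}Ye^{-s\tau Q}\,ds .
\]
The fixed linear map $\mathcal L$ is invertible, because in an eigenbasis of $Q$ it multiplies each entry by a positive number. From $X_*GX\approx XGX\approx0$ we get $GX\approx\Pi GX$. Moreover, $Q\Pi=0$ and $\int_0^1e^{-s\tau Q}ds=(I+\Lambda)^{-1}$, so $\mathcal L(\Pi GX(I+\Lambda))=\Pi GX$. Consequently,
\[
RX\approx GX(I+\Lambda).
\]

Consider now the symmetric matrix $U:=R-G-GX\Lambda-\Lambda XG=\mathcal O(r)$. Since $\Lambda X=\Lambda+\mathcal O(r)$ and $XGX\approx0$, the last display gives $UX_*\approx UX\approx0$. Thus
\[
U\approx\Pi U\Pi=\Pi(R-G)\Pi\approx\Pi\big(\nabla f(X_k)-\Phi_{\tau_k}(X_k)\big)\Pi+\Pi X(M-N)X\Pi .
\]
The second term is $\mathcal O(r^2)$, because $X\Pi=-\Delta\Pi$. By the series \eqref{Phi}, the first is $\mathcal O(\|X_k^{1/2}\nabla f(X_k)\Pi\|^2)$. We have $\nabla f(X_k)\Pi=P+\mathcal O(r)$, and $\|X_k^{1/2}P\|^2\le\|P\|_2\ip P{X_k}=\mathcal O(r^2)$. So the first term is also $\mathcal O(r^2)$, and $U\approx0$.
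\end{proof}

The two lemmas combine into an estimate for the corrected potential. Let $t_k:=\sum_{j<k}\tau_j$, so that $\tau k\le t_k\le\tau_0k$, and let $v_k:=\ip{X_*+\Lambda}{X_k^{-1}}\ge0$.

\begin{proposition}\label{prop:lyap}
There is $K_0>0$ such that $\mathcal E_k:=v_k+\ip\Lambda{X_k}+\log\det X_k+K_0r_k^2$ satisfies, for all large $k$,
\begin{equation}\label{lyap}
\mathcal E_{k+1}-\mathcal E_k\le\frac{\tau_k}{t_k}\big((1-\beta)v_k+K\big)-c\,r_k^2 .
\end{equation}
Moreover, $v_k\le K(1+kr_k^2)$.
\end{proposition}

\begin{proof}
Put $\Delta_k=X_*-X_k$. Since $G_k\to P$, we have $X_k^{-1}=t_k(P+o(1))$. Since $X_*SX_*=X_*+\Lambda$ and $\Delta_kX_k^{-1}\Delta_k=X_*X_k^{-1}X_*-2X_*+X_k$, it follows that
\begin{equation}\label{v}
v_k=\tr(X_k^{-1}\Delta_kS\Delta_k)+\mathcal O(1)=t_k\big(\sigma(X_k)+o(r_k^2)\big)+\mathcal O(1).
\end{equation}
This gives the bound on $v_k$.

Let $\zeta$ stand for any scalar of size $o(r^2)+\mathcal O(r\delta)$. The inequality $\log\det(XX_k^{-1})\le\tr(XX_k^{-1})-n=-\tau_k\ip GX$ shows that the increment of $\ip{X_*}{X_k^{-1}}+\log\det X_k$ is at most $\tau_k\ip G\Delta$. Next, $\Lambda=(X_k+\Delta_k)\Lambda(X+\Delta)$. By \eqref{sizes} and $G=P+\mathcal O(r)$, the increment of $\ip\Lambda{X_k^{-1}+X_k}$ is therefore
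\begin{align*}
\tau_k\tr\big(G(\Lambda-X_k\Lambda X)\big)&=\tau_k\tr\big(G(X_k\Lambda\Delta+\Delta_k\Lambda X+\Delta_k\Lambda\Delta)\big)\\
&=\tau_k\big(\ip{GX\Lambda+\Lambda XG}\Delta+\tr(P\Delta\Lambda\Delta)\big)+\zeta .
\end{align*}
By Lemma~\ref{lem:lin}, the sum of the two increments is at most $\tau_k(\ip R\Delta+\tr(P\Delta\Lambda\Delta))+\zeta$. We have $\ip M\Delta=\ip M{X_*-I}\le0$, so Lemma~\ref{lem:local}(b) bounds this sum by
\[
\tau_k\big((1-\beta)\sigma(X_{k+1})-c\,r_{k+1}^2\big)+\zeta=\tau_k\big((1-\beta)\sigma(X_k)-c\,r_k^2\big)+\zeta .
\]
We replace $\sigma(X_k)$ using \eqref{v}. For a suitable $K_0$ and large $k$, Young's inequality gives $\zeta\le\frac12c\tau r_k^2+K_0\delta_k^2$. Since $\delta_k^2=r_k^2-r_{k+1}^2$, this proves \eqref{lyap}.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:rate}
Let $\mu>1$, let $\{X_k\}$ be generated by R-PPM or Adap-RPPM, and let $\beta$ be given by \eqref{beta} with $\lambda=\lim_k\lambda_k$. Then
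\[
f(X_k)-f_*=\mathcal O(k^{-\beta}),\qquad\|X_k-X_*\|=\mathcal O(k^{-\beta/2}),
\]
and the test $d(X_k,X_{k+1})\le\epsilon$ is met within $\mathcal O(\epsilon^{-2/(1+\beta)})$ iterations. For R-PPM, $\beta=\min\{1,2-2/\mu\}$.
\end{theorem}

\begin{proof}
Suppose first that $\beta<1$. By Lemma~\ref{lem:G}(a), $\log\det X_k\ge-n\log t_k-K$. Let $J_k:=\mathcal E_k+n\log t_k+K_1$. By choosing $K_1$ large, we can make $J_k-v_k$ exceed any given constant. Since $\log(t_{k+1}/t_k)\le\tau_k/t_k$, \eqref{lyap} then gives
\[
0\le J_{k+1}\le\Big(1+(1-\beta)\frac{\tau_k}{t_k}\Big)J_k-c\,r_k^2
\]
for large $k$. We have $\sum_{1\le j<k}\tau_j/t_j=\log k+\mathcal O(1)$, so $J_k=\mathcal O(k^{1-\beta})$. Summing the inequality from $\lfloor k/2\rfloor$ to $k-1$ and using the monotonicity of $r_k$, we obtain $kr_k^2=\mathcal O(k^{1-\beta})$.

Suppose now that $\beta=1$. The same argument would lose a factor $\log k$, so we estimate the determinant more precisely. Work in an orthonormal basis in which $X_*$ and $P$ are diagonal. Put $\omega_i=0$ if $(X_*)_{ii}>0$, $\omega_i=1$ if $P_{ii}>0$, and $\omega_i=1/2$ otherwise. Define
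\[
\omega:=\sum_i\omega_i,\qquad J_k:=\mathcal E_k+\omega\log k,\qquad y_k:=kr_k^2,\qquad\bar y_k:=2+\max_{j\le k}y_j .
\]
Lemma~\ref{lem:local}(a) gives $(X_k)_{ii}\le Kr_k^{2\omega_i}$, so $\det X_k\le Kr_k^{2\omega}$ by Hadamard's inequality. With Proposition~\ref{prop:lyap} and $\log y_k\le y_k$, this yields, for large $k$,
\begin{equation}\label{J}
J_k\le K(1+y_k),\qquad J_{k+1}-J_k\le(K-c\,y_k)/k .
\end{equation}
Thus the increments of $J_k$ are bounded above, and they are negative whenever $J_k$ exceeds a fixed level. Hence $J_k\le K$.

For a lower bound, we claim that $(X_k^{-1})_{ii}\le K\bar y_kk^{\omega_i}$. If $\omega_i=0$, this follows from the bound on $v_k$. If $\omega_i=1$, it follows from Lemma~\ref{lem:G}(a). If $\omega_i=1/2$, it follows by summing $(G_j)_{ii}\le Kr_j\le K(\bar y_k/j)^{1/2}$ over $1\le j<k$; see Lemma~\ref{lem:lin}. Hadamard's inequality for $X_k^{-1}$ now gives $J_k\ge-K\log\bar y_k$. Summing the second inequality in \eqref{J} from $\lfloor k/2\rfloor$ to $k-1$, we get
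\[
\tfrac12c\,y_k\le K+J_{\lfloor k/2\rfloor}-J_k\le K\log\bar y_k .
\]
Therefore $\bar y_k\le K+K\log\bar y_k$, and $\{\bar y_k\}$ is bounded.

In both cases $r_k^2=\mathcal O(k^{-\beta})$. The bound on $\|X_k-X_*\|$ follows from Lemma~\ref{lem:local}(a). By \eqref{descent}, $\min_{k\le j<2k}d_j^2\le Kr_k^2/k=\mathcal O(k^{-1-\beta})$, which gives the iteration count. Finally, R-PPM has $\lambda>\mu/2$, and so $2\lambda(1-e^{-1/\lambda})\ge2-1/\lambda>2-2/\mu$.
\end{proof}

\section{Under a Weight Smaller Than One}\label{sec:hard}

The exponent $\beta$ tends to zero as $\mu\downarrow1$. We show that below this value the problem itself is intractable. The proof approximates \eqref{prob} by a quadratic problem over projectors of the type studied in \cite{ACFLN}, and uses the commutator identity of \cite[Lemma~3]{ACFLN}. General quadratic problems over projectors are NP-hard \cite{LLY}, but the quadratic forms available here are very special.

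\begin{theorem}\label{thm:hard}
Fix a rational $\mu\in(0,1)$. Given rational $\Sigma_1,\Sigma_2\in\PP$ and $C=I$, it is NP-hard to compute $f_*$ within an additive error $n^{-47}$.
\end{theorem}

\begin{proof}
Take a graph on $\{1,\dots,n\}$, with $n$ large, adjacency matrix $(a_{ij})$ and maximum cut size $\mathrm{mc}$. Computing $\mathrm{mc}$ is NP-hard \cite{GJS}. In this proof, implied constants depend only on $\mu$. Set $T=\Diag(1,\dots,n)$, $Y_{ij}=|i-j|a_{ij}$, $\eta=n^{-6}$, $s=n^{-17}$, $\alpha=\mu(1-\mu)/2$, and
\[
\Sigma_2^{-1}:=sT,\qquad\Sigma_1^{-1}:=\mu sT+\alpha s^2(\eta Y-T^2).
\]
These matrices are positive definite, have spectral norm at most $2sn$, and have polynomial bit size. Expanding $\log\det(I+\Sigma_i^{-1}X)$ to second order gives, uniformly on $\Omega$,
\[
f(X)-f(0)=-\alpha s^2\xi(X)+\mathcal O(s^3n^4),\qquad\xi(X):=\tr(TXTX)+\ip{\eta Y-T^2}X .
\]
The function $\xi$ is convex, so it attains its maximum over $\Omega$ at an extreme point, that is, at an orthogonal projector. For a projector, $\tr(T^2X)=\tr(T^2X^2)$, and hence
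\begin{equation}\label{xi}
\xi(X)=\sum_{i<j}\big(2\eta a_{ij}z_{ij}-z_{ij}^2\big),\qquad z_{ij}:=|i-j|X_{ij}.
\end{equation}

Let $X$ be a maximizing projector. From $\xi(X)\ge\xi(0)=0$ and the Cauchy--Schwarz inequality, $\sum_{i<j}X_{ij}^2\le\sum_{i<j}z_{ij}^2\le4\eta^2n^2$. The equation $X^2=X$ then gives
\[
X_{ii}(1-X_{ii})=\mathcal O(\eta^2n^2),\qquad X_{ij}(1-X_{ii}-X_{jj})=\mathcal O(\eta^2n^2)\quad(i\ne j).
\]
Each $X_{ii}$ is thus close to $0$ or to $1$, which defines a cut. If $i$ and $j$ are on the same side, then $z_{ij}=\mathcal O(\eta^2n^3)$. Every other term of \eqref{xi} is at most $\eta^2a_{ij}$. Therefore $\max_\Omega\xi\le\eta^2\,\mathrm{mc}+\mathcal O(\eta^3n^5)$.

Conversely, split the indices into two blocks according to a maximum cut, and let $V$ be the off-diagonal block with entries $\eta a_{ij}/|i-j|$. The projector onto the graph of $V$ is
\[
\begin{pmatrix}I\\V\end{pmatrix}(I+V^TV)^{-1}\begin{pmatrix}I&V^T\end{pmatrix}=\begin{pmatrix}I&V^T\\V&0\end{pmatrix}+\mathcal O(\eta^2n^2).
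\]
By \eqref{xi}, its value is $\eta^2\,\mathrm{mc}+\mathcal O(\eta^3n^5)$. Altogether, $f(0)-f_*=\alpha n^{-46}(\mathrm{mc}+\mathcal O(1/n))$. Since $f(0)$ can be approximated to the required accuracy in polynomial time, an approximation of $f_*$ within $n^{-47}$ determines $\mathrm{mc}$.
\end{proof}

\section{Worst-Case Example and Comparison}\label{sec:ex}

We return to $\mu>1$. We first show that the exponents in Theorem~\ref{thm:rate} cannot be improved, and then compare the two methods with DCA.

\subsection{A Worst-Case Example}

In the example below, the small eigenvalue of $X_k$ decays like $1/k$, while the eigenvectors may converge much more slowly.

\begin{theorem}\label{thm:sharp}
Let $\mu>1$, $\lambda>0$ and $\eta>0$, and let $\beta$ be given by \eqref{beta}. There are $2\times2$ data, a starting point and a number $\beta'\in(0,\beta+\eta)$ such that Adap-RPPM with $\lambda_0=\lambda$ never changes its parameter and
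\[
f(X_k)-f_*=k^{-\beta'+o(1)},\qquad d_k^2=k^{-1-\beta'+o(1)}.
\]
If $\lambda>L$, then R-PPM with $\lambda_k\equiv\lambda$ generates the same sequence.
\end{theorem}

\begin{proof}
For $p>0$ and $0<q<a<1$, take
\[
\Sigma_1=\Diag\Big(\frac1a-1,\ 1\Big),\qquad\Sigma_2=\Diag\Big(\frac\mu{a-q}-1,\ \frac\mu{1+p}\Big).
\]
At $\Diag(1,0)$ the gradient is $\Diag(-q,p)$. This is a KKT point, so it equals $X_*$ by Lemma~\ref{lem:key}. Let $O_\theta$ be the rotation by the angle $\theta$, and put $X(x,\theta):=O_\theta\Diag(1,x)O_\theta^T$ and $\phi(x,\theta):=f(X(x,\theta))$. In the next two paragraphs, $o(1)$ and $\sim$ refer to $(x,\theta)\to(0,0)$ with $x,\theta>0$.

The function $\phi$ is analytic and even in $\theta$. By \eqref{taylor},
\begin{equation}\label{partials}
\partial_x\phi\sim p,\qquad\partial_\theta\phi\sim2\kappa\theta,\qquad\kappa:=p+q+a-\frac{(a-q)(1+p)}\mu>0 .
\end{equation}
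Let $D=O_\theta^T\nabla f(X)O_\theta$ and $\widetilde\Phi=O_\theta^T\Phi_\tau(X)O_\theta$, where $X=X(x,\theta)$. Conjugation by $\Diag(1,-1)$ shows that their off-diagonal entries are odd in $\theta$. Since $\partial_\theta\phi=2(1-x)D_{12}$, we have $D_{12}\sim\kappa\theta$. At $x=0$, the series \eqref{Phi} gives $\widetilde\Phi_{12}=D_{12}(e^{\tau D_{11}}-1)/(\tau D_{11})$. By analyticity and oddness, $\widetilde\Phi_{12}\sim\chi\kappa\theta$, where $\chi:=(1-e^{-\tau q})/(\tau q)\in(0,1)$. Together with \eqref{Phiweak}, this shows that the point $Z$ of Step~1 satisfies
\[
O_\theta^TZ^{-1}O_\theta=\begin{pmatrix}e^{-\tau q}+o(1)&\tau\chi\kappa\theta\,(1+o(1))\\ \tau\chi\kappa\theta\,(1+o(1))&x^{-1}+\tau p+o(1)\end{pmatrix}.
\]
The projection raises the smaller eigenvalue of this matrix to $1$ and keeps the larger one. Diagonalizing, we find that the next iterate is $X_+=X(x_+,\theta_+)$, where
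\begin{equation}\label{rec}
x_+^{-1}=x^{-1}+\tau p+o(1),\qquad\theta-\theta_+\sim\tau\chi\kappa\,x\theta .
\end{equation}

By \eqref{rec}, the matrix $O_\theta^TX^{-1/2}X_+X^{-1/2}O_\theta-I$ has diagonal entries $o(x)$ and $-\tau px(1+o(1))$, and its off-diagonal entries are asymptotic to $(\theta_+-\theta)/\sqrt x$. Using also \eqref{partials} and the mean value theorem, we get
\begin{equation}\label{dist}
d^2(X,X_+)\sim\tau^2\big(p^2x^2+2\chi^2\kappa^2x\theta^2\big),\qquad f(X)-f(X_+)\sim\tau\big(p^2x^2+2\chi\kappa^2x\theta^2\big).
\end{equation}
Since $\chi<1$, Step~2 accepts the step whenever $x$ and $\theta$ are small.

Start from small $x_0,\theta_0>0$. By \eqref{rec}, both coordinates stay positive and decrease, and $x_k$ has order $1/k$. Then $\sum_kx_k=\infty$ forces $\theta_k\to0$. Applying \eqref{rec} again gives
\[
kx_k\to\frac1{\tau p},\qquad\theta_k=k^{-\rho+o(1)},\qquad\rho:=\frac{\chi\kappa}p .
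\]
By \eqref{partials} and \eqref{dist}, the stated rates hold with $\beta'=\min\{1,2\rho\}$. As $p\to\infty$ and $a\to1$, the number $\rho$ tends to $\chi\,(1-(1-q)/\mu)$. This tends to $1-1/\mu$ as $q\to0$, and to $\lambda(1-e^{-1/\lambda})$ as $q\to1$. Hence the parameters can be chosen so that $\beta'<\beta+\eta$.
\end{proof}

For the value $\lambda_0=10^{-4}$, which is used in experiments on other objectives in \cite{ABLS}, the worst-case exponent is at most $2\cdot10^{-4}$. Letting $\mu\downarrow1$ in Theorem~\ref{thm:sharp} also shows that the exponent $2$ in the general $\mathcal O(\epsilon^{-2})$ bounds of \cite{ABLS} cannot be lowered for fixed parameters, even on $2\times2$ instances of \eqref{prob}.

\subsection{Comparison with DCA}

The Euclidean DCA linearizes the concave term of $f$. It maps $X\in\Omega$ to
\[
X^+:=\arg\min_{Y\in\Omega}\big\{\ip{B(X)}Y-\log\det(Y+\Sigma_1)\big\}.
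\]
Each iteration requires the solution of a convex subproblem. In return, the rate is linear and depends on $\mu$ alone. The first part of the proof adapts the enhancement argument of \cite{LV,WSS} to this subproblem.

\begin{theorem}\label{thm:dca}
Let $\mu>1$ and $\Gamma(X):=\exp\big((f(X)-f_*)/(\mu-1)\big)$. For all data and every $X\in\Omega$,
\[
\Gamma(X^+)-1\le\frac1\mu\big(\Gamma(X)-1\big),
\]
and the factor $1/\mu$ is best possible. In particular, after $k$ iterations of DCA from $X_0$, the optimality gap is at most $(\mu-1)(\Gamma(X_0)-1)\mu^{-k}$.
\end{theorem}

\begin{proof}
Write $A=A(X^+)$ and $B=B(X)$. The optimality conditions of the subproblem give $E:=A+G=B+M$, with $G,M\succeq0$, $GX^+=0$ and $MX^+=M$. We claim that, for $Y\in\Omega$ and $U:=Y-X^+$,
\begin{equation}\label{enh}
B^{-1}+U\succ0\qquad\text{and}\qquad\det(I+AU)\le\det(I+EU)\le\det(I+BU).
\end{equation}
Since $G=A\Sigma_1G$ and $GU=GY$, we have $I+(A+sG)U=A\Sigma_1\big(I+(\Sigma_1^{-1}+sG)Y\big)$. The determinant of this matrix is positive and nondecreasing in $s\ge0$, which proves the first determinant inequality. It also shows that $(A+sG)^{-1}+U$, which equals $Y+\Sigma_1$ at $s=0$, stays positive definite.

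Next, put $E_s=E-sM$ for $s\in[0,1]$. Then $E_s\succeq B\succ0$ and $E_s^{-1}+U\succeq E^{-1}+U\succ0$. Moreover,
\[
\frac{d}{ds}\log\det(I+E_sU)=-\ip M{U-U(E_s^{-1}+U)^{-1}U}\ge\ip M{I-Y}\ge0 .
\]
This proves \eqref{enh}.

Let $R$ and $T$ be obtained from $X^++\Sigma_2$ and $Y+\Sigma_2$ by multiplying on both sides by $(X+\Sigma_2)^{-1/2}$. Then \eqref{enh} gives $I+\mu T-\mu R\succ0$ and
\begin{equation}\label{model}
f(Y)-f(X^+)\ge\mu\log\det T-\mu\log\det R-\log\det(I+\mu T-\mu R).
\end{equation}
Let $x_i$ be the eigenvalues of $R$, put $\gamma=\mu/(\mu-1)$, and define
\[
a(x):=x^{-\gamma}(1+\mu-\mu x)^{1-\gamma},\qquad b(x):=x^{-\gamma}\,\frac{\max\{\mu x-1,0\}}{\mu-1}.
\]
For $Y=X$ we have $T=I$, so $0<x_i<1+1/\mu$, and \eqref{model} yields $\Gamma(X)/\Gamma(X^+)\ge\prod_ia(x_i)$. We also have $1/\Gamma(X^+)\ge\prod_ib(x_i)$. This is trivial unless $\mu R\succ I$. In that case it follows from \eqref{model} with $Y=X_*$ and the concavity of $\log\det$, applied to
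\[
T=\frac1\mu(I+\mu T-\mu R)+\frac{\mu-1}\mu\cdot\frac{\mu R-I}{\mu-1}.
\]

Bernoulli's inequality gives $0\le b\le1$. We claim that $a(x)-1\ge(\mu-1)(1-b(x))$ on $(0,1+1/\mu)$. For $x\le1/\mu$, this holds because $a$ decreases on $(0,1)$ and $a(1/\mu)=\mu$. Otherwise, put $s=\mu x-1\in(0,\mu)$. The claim then reads $(\mu-s)^{1-\gamma}+s\ge\mu x^\gamma$. This is Jensen's inequality for $t\mapsto t^\gamma$ at the points $1/(\mu-s)$ and $1$, with weights $1-s/\mu$ and $s/\mu$. In particular $a\ge1$, and therefore
\[
\frac{\Gamma(X)}{\Gamma(X^+)}-1\ge\sum_i\big(a(x_i)-1\big)\ge(\mu-1)\sum_i\big(1-b(x_i)\big)\ge(\mu-1)\Big(1-\frac1{\Gamma(X^+)}\Big).
\]
Multiplying by $\Gamma(X^+)$ gives the contraction. The bound on the gap follows from $\log\Gamma\le\Gamma-1$.

Finally, take $n=1$ and $\Sigma_1=\Sigma_2=t$ with $t$ small. Then $\Gamma(X)-1=X/t$, and $X=1$ is mapped to $X^+=(1+t)/\mu-t$, which tends to $1/\mu$ as $t\to0$. So the factor cannot be improved.
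\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that R-PPM and Adap-RPPM solve the log-determinant problem globally for every $\mu\ge1$, although its solution may lie at infinity in the manifold on which they run. For $\mu>1$, the worst-case exponent of their convergence is exactly \eqref{beta}. The sublinear rate is a feature of the affine-invariant iteration, since the Euclidean DCA contracts with factor $1/\mu$ on all instances. For rational $\mu\in(0,1)$, no polynomial-time method can compute the optimal value to inverse-polynomial accuracy unless $\mathrm P=\mathrm{NP}$.

The constants in Theorem~\ref{thm:rate} depend on the data and on the run, and our compactness argument does not estimate them. It would be useful to know whether they can be bounded polynomially in the dimension and the conditioning. The extension to broadcast channels with more than two users is another natural problem.

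\end{document}
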